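# Logarithmically Many Trips Identify the Latent Groups of a Reversible Individualized MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

In an individualized Markov decision process, each individual belongs to one of $G$ latent groups, and the group fixes the transition kernel. Mixtures of $G$ distributions are identifiable from $2G-1$ independent observations per individual. A trajectory, however, must first travel to the states where the groups differ. We determine how much travel is needed, without rank or separation assumptions. For reversible dynamics on any transition graph, the necessary and sufficient trajectory length is $\Theta(G+\tau)$. Here $\tau$ is the worst-case length of a shortest walk through $\lfloor\log_2G\rfloor+1$ states, and the constants are absolute. On trees, and in the worst case over all reversible chains on $n$ states, we find the length up to an additive $O(\log G)$. Being able to undo every move does not replace reversibility. General dynamics need $\Theta(G+n)$ transitions on a ring of $n$ states, but $\Theta(Gn)$ on a graph with two long independent cycles. We determine the order for every family of undirected graphs closed under taking connected spanning subgraphs.

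## 1 Introduction

Reinforcement learning systems that interact with people must cope with individuals who respond differently to the same action. Sun et al. [1] model this with individualized Markov decision processes (iMDPs), in which a latent, time-invariant factor $\kappa$ selects the transition kernel. When $\kappa$ takes $G$ values, their analysis rests on a theorem of Vandermeulen and Scott [2]: a mixture is identified by batches of $2G-1$ independent observations known to share a component. Their Theorem 4.1 concerns finite trajectories but leaves the length unspecified.

When memberships are unknown, only observations from one trajectory are known to share a group. These observations cannot be taken wherever we like. Two groups of patients may differ only when healthy, and two others only when severely ill. To learn how these traits occur together, we must watch one patient pass through both conditions. How far, then, must an individual travel before the groups are identified?

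One might expect a trip across the state space for each of the $2G-1$ observations. We show when far fewer trips suffice.

- For reversible dynamics, $\lfloor\log_2G\rfloor+1$ trips and $O(G)$ local steps are sufficient, and this length is necessary up to a constant factor on **every** transition graph (Theorem 4.1).
- On every tree we determine the length up to $O(\log G)$. This yields the worst case for a given number of states or a given diameter, to the same precision (Theorem 4.2 and Corollary 4.3).
- Without reversibility, one long cycle is harmless, whereas two can force a long trip for every group. We give matching bounds for all subgraph-closed families (Theorem 4.4).

Our upper bounds also distinguish a population with $G$ groups from every population with more groups or with a continuous latent factor.

## 2 Related Work

**Mixtures of Markov chains and MDPs.** Infinite recurrent trajectories identify the mixing measure [3]. A few transitions suffice under rank-type conditions [4, 5, 6, 7]. Clustering and learning guarantees are available under separation conditions, usually together with mixing [8, 9, 10]. Kwon et al. [11] learn policies in unrestricted latent MDPs using $2G-1$ checkpoints per trajectory, without identifying the components.

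The best published bound we know that needs none of these conditions comes from the equivalence theory of probabilistic automata [12]. It gives about $2Gn$ transitions on $n$ states. For reversible dynamics we reduce this to $2n+4G$ and find the correct order on each graph.

**Moment methods and cycle weights.** Squared polynomials are the classical way to exclude mixtures with extra components; see [2]. Our halving argument and parity construction have close precedents for product spaces: partial identifiers [13], neighborliness of marginal polytopes [14], and mixtures of subcubes [15]. There, coordinates can be read in any combination. Here we must find coordinates that a single walk can read, and account for their cost. We also use Kolmogorov's cycle criterion and the convexity argument of Kingman [16]. The lower bound for two cycles uses a spectral curve, a device familiar from dimer models [17].

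## 3 Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite, with $n=|\mathcal S|\ge3$. Data are collected under a known policy $b(a\mid s)>0$. A kernel $P$ induces the state chain
$$\bar P(s,s')=\sum_a b(a\mid s)P(s'\mid s,a).$$

A *graph* is a connected undirected graph on $\mathcal S$, with loops allowed and no multiple edges. Loops are ignored when we speak of trees, cycles and girth. A kernel *has graph* $\Gamma$ if $\bar P(s,s')>0$ exactly when $ss'$ is an edge of $\Gamma$. It is *reversible* if $\bar P$ satisfies detailed balance. The kernels of the separate actions need not be reversible.

**Definition 3.1 (Population).** Let $\mathcal F$ be a nonempty family of graphs. A population is a probability measure $\nu$ on pairs $(s_0,P)$, where the graph of $P$ lies in $\mathcal F$. It has at most $G$ groups if $P$ takes at most $G$ values.

Different groups may have different graphs and different initial distributions.

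**Data Generation Process.** Each individual draws $(s_0,P)\sim\nu$ and makes $T$ transitions under $b$ and $P$. We observe the law of $(s_0,a_0,\ldots,s_T)$. Our lower bounds therefore hold however many individuals are sampled.

**Objectives.** We seek the shortest trajectories that determine the group weights, kernels and initial distributions.

**Definition 3.2 (Identification horizon).** $H(\mathcal F,G)$ is the least $T$ such that any two populations with at most $G$ groups and the same observed law are equal. $H_{\rm rev}(\mathcal F,G)$ is defined in the same way using only reversible kernels.

## 4 Identifiability Analysis

Throughout, $r=\lfloor\log_2G\rfloor+1$. Every upper bound below remains valid if one of the two populations is an arbitrary measure on the stated class of kernels. Upper bounds are proved in Appendix B and lower bounds in Appendix C.

**Reversible Condition.** The relevant quantity is a traveling-salesman length.

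**Definition 4.1 (Tour length).** $\tau_k(\Gamma)$ is the least $\ell$ such that, from any start, any $k$ or fewer states can be visited by a walk of length at most $\ell$. Put $\tau_k(\mathcal F)=\max_{\Gamma\in\mathcal F}\tau_k(\Gamma)$.

Thus $\tau_1$ is the diameter. We omit the argument when it is $\mathcal F$.

**Theorem 4.1.** For every family $\mathcal F$ and every $G\ge1$,
$$\max\{2G-1,\ \tau_r-2r\}\ \le\ H_{\rm rev}(\mathcal F,G)\ \le\ \tau_r+4G .$$
In particular, $H_{\rm rev}(\mathcal F,G)\ge(G+\tau_r)/4$.

The two costs trade against each other, because each additional trip halves the local work that remains. Define
$$\Phi(\mathcal F,G)=\max_{1\le k\le r}\Big\{\tau_k(\mathcal F)+\frac{8G}{2^k}\Big\}.$$

**Theorem 4.2.** Every family satisfies $H_{\rm rev}(\mathcal F,G)\le\Phi(\mathcal F,G)+2r$. For every tree $\Gamma\in\mathcal F$,
$$H_{\rm rev}(\mathcal F,G)\ge\Phi(\{\Gamma\},G)-4r-6 .$$

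**Corollary 4.3.** The following hold with absolute implied constants.

1. If $\mathcal F$ consists of all graphs on $n$ states, then
$$H_{\rm rev}(\mathcal F,G)=\max_{1\le k\le r}\Big\{\Big(2-\frac1k\Big)n+\frac{8G}{2^k}\Big\}+O(r).$$
2. For $D\ge2$, the largest value of $H_{\rm rev}$ over all state spaces and families of diameter at most $D$ is
$$\max\{D+4G,\ rD\}+O(r).$$

**Nonreversible Condition.** Groups can now also differ in how they circulate around cycles.

**Definition 4.2 (Cycle scale).** $\lambda(\Gamma)$ is the least $L\ge2$ such that the cycles of length at most $L$ span a subspace of codimension at most **one** in the real cycle space of $\Gamma$. Put $\lambda=\max_{\Gamma\in\mathcal F}\lambda(\Gamma)$.

**Theorem 4.4.**

1. Every family satisfies
$$(G+\tau_r)/4\le H(\mathcal F,G)\le 2\lambda G+3\tau_r+1.$$
2. If $\mathcal F$ contains a graph of girth $g$ whose cycle space has dimension two, then
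$$H(\mathcal F,G)\ge g(\lfloor G/8\rfloor-1).$$
3. If $\mathcal F$ is closed under taking connected spanning subgraphs, then, with absolute constants,
$$H(\mathcal F,G)=\Theta(\lambda G+\tau_r).$$

Part 3 covers the situation in which we know which moves are possible but not which of them a given group uses.

## 5 Examples

The table gives orders of magnitude. In the first five rows, $\mathcal F$ is a single graph.

| Transition graph | $H_{\rm rev}$ | $H$ |
|---|---|---|
| Path on $n$ states | $G+n$ | $G+n$ |
| Ring on $n$ states | $G+n$ | $G+n$ |
| At least $r$ legs of length $\ell$ joined at a center | $G+\ell r$ | $G+\ell r$ |
| $\ell\times\ell$ grid, with $r\le\ell^2$ | $G+\ell\sqrt r$ | $G+\ell\sqrt r$ |
| Two states joined by three disjoint paths of length $\ell$ | $G+\ell$ | $G\ell$ |
| All graphs on $n$ states | $G+n$ | $Gn$ |

For the grid, $\lambda\le4$. Sweeping about $\sqrt r$ strips gives $\tau_r=O(\ell\sqrt r)$, and evenly spaced targets give the matching lower bound.

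For birth–death chains, that is, paths with loops, Theorem 4.2 is more precise. When $G\ge2$, the horizon is
$$\max\{n+4G,\ \tfrac32n+2G\}+O(\log G).$$

## 6 Conclusion and Limitations

Under reversibility, the number of groups and the size of the state space contribute additively to the identification horizon. Two long cycles can make their contributions multiply once reversibility is dropped.

Three limitations remain. (1) We treat finite state spaces in which every move can be undone. (2) For nonreversible dynamics on one prescribed graph with large $\lambda$ and more than two independent cycles, our bounds need not match. (3) The results concern exact identification and give no rate in the number of individuals.

## A Notation and Terminology

For $\gamma=(s_0,a_0,\ldots,s_t)$, write $P[\gamma]=\prod_{i<t}P(s_{i+1}\mid s_i,a_i)$. For a state sequence $w$ and a matrix $Q$, write $Q[w]$ for the product of the entries along $w$. Lengths $|\gamma|$ and $|w|$ count transitions.

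Let $V_T(x)$ be the span of the functions $P\mapsto P[\gamma]$, where $\gamma$ starts at $x$ and $|\gamma|\le T$. It contains the constants. Let $\nu_x=\nu(\{x\}\times\cdot)$.

The probability of observing the prefix $\gamma$ is $\prod_i b(a_i\mid s_i)\int P[\gamma]\,d\nu_{s_0}$. Hence $\nu$ and $\nu'$ have the same observed law exactly when
$$\int f\,d(\nu_x-\nu'_x)=0\qquad\text{for all }x\text{ and all }f\in V_T(x).\tag{1}$$

We write $\rho$ for spectral radius and use two standard Perron–Frobenius facts about an irreducible nonnegative matrix $W$:

- If $0\le R\le W$ entrywise and $R\ne W$, then $\rho(R)<\rho(W)$.
- The matrix $\operatorname{adj}(\rho(W)I-W)$ has positive entries.

## B Identifiability Theory: Upper Bounds

The proof uses weights of short closed walks as coordinates for a kernel. Once a trajectory reaches such a walk, it can repeat it without further travel.

### B.1 Necessary Lemmas

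A *backtrack probe* is a function
$$P\mapsto P(s'\mid s,a)\,\bar P(s',s),$$
where $s=s'$ is allowed. It has base $s$ and length two. A *cycle probe* is a function $P\mapsto\bar P[C]$, where $C$ is a closed state sequence. Its base is the start of $C$, and its length is $|C|$.

**Lemma B.1 (Insertion).** Suppose $w$ starts at $x$ and visits the bases of probes $p_1,\ldots,p_m$, with repetitions allowed. If their lengths sum to $\ell$, then $\bar P[w]\prod_i p_i\in V_{|w|+\ell}(x)$.

*Proof.* Expand each entry of $\bar P$ as a sum over actions. In each term, splice the closed walks into $w$ at visits to their bases. Weights multiply under splicing. ∎

**Lemma B.2 (Rigidity).** Let $Q_0,Q_1,Q_2$ be stochastic matrices with the same graph, and let $0<u<1$. If
$$Q_1[C]=Q_0[C]^{1-u}Q_2[C]^u$$
for all closed walks $C$, then $Q_0=Q_2$. In particular, closed-walk weights determine a stochastic matrix on a given graph.

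*Proof.* Put $R(s,s')=Q_0(s,s')^{1-u}Q_2(s,s')^u$. By hypothesis, $\operatorname{tr}R^k=\operatorname{tr}Q_1^k$ for all $k$. The two matrices therefore have the same spectrum, and $\rho(R)=1$.

The AM–GM inequality gives $R\le(1-u)Q_0+uQ_2$, strictly in some entry if $Q_0\ne Q_2$. That would force $\rho(R)<1$. For the last assertion, take $Q_1=Q_0$. ∎

**Lemma B.3 (Coordinates).** Consider kernels whose graphs lie in $\mathcal F$.

1. Backtrack probes distinguish any two reversible kernels.
2. At most two kernels share the values of all probes of length at most $\lambda$. For any state $x$, two such kernels are distinguished by a cycle probe based at $x$ of length at most $2\tau_1+1$.

*Proof.* Averaging backtrack probes over $b$ gives the products $\bar P(s,s')\bar P(s',s)$, and these determine the graph. Once $\bar P$ is known, dividing the backtrack probes by $\bar P(s',s)$ recovers $P$ on the edges. Off the edges, $P$ vanishes. So it is enough to consider $\bar P$.

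For a reversible chain, a closed walk and its reversal have equal weight. Thus
$$\bar P[C]^2=\prod_{(s,s')\text{ along }C}\bar P(s,s')\bar P(s',s),$$
and Lemma B.2 proves part 1.

Now let $P$ and $P'$ share all probes of length at most $\lambda$. On their common graph, put $\omega(s,s')=\log\big(\bar P'(s,s')/\bar P(s,s')\big)$. This function is antisymmetric. Its sum along a closed walk therefore depends only on the class of that walk in the cycle space. The resulting linear functional vanishes on cycles of length at most $\lambda$, so it lies in a space of dimension at most one.

Fix $P$. By Lemma B.2, distinct choices of $P'$ give distinct functionals. Among three distinct collinear functionals, one lies strictly between the others, which Lemma B.2 also forbids. So there are at most two kernels.

Finally, take a shortest-path tree rooted at $x$. Each non-tree edge gives a closed walk from $x$ of length at most $2\tau_1+1$. These walks span the cycle space, so a nonzero functional is nonzero on one of them. ∎

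### B.2 Proof of the Upper Bounds in Theorems 4.1, 4.2 and 4.4

In the reversible case, use the backtrack probes and put $L=2$. In the general case, use all probes of length at most $L=\lambda$. In both cases there are finitely many probes.

Let $\nu$ have at most $G$ groups, and let $\nu'\ne\nu$ be arbitrary. Choose $x$ with $c=\nu_x-\nu'_x\ne0$. By (1), it suffices to find a function in $V_T(x)$ with nonzero integral against $c$. We may assume that $c$ has total mass zero. Its positive part then consists of between $1$ and $G$ atoms. Below, "almost everywhere" refers to $|c|$.

**Halving.** We maintain a set $X$ of kernels containing at least one positive atom. We also maintain a polynomial $f$ in the probes that equals $\mathbf 1_X$ almost everywhere. Initially $X$ contains all kernels and $f=1$. Let $X_+$ be the set of positive atoms in $X$. Apply the first of the following cases that holds.

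*Case (a): some probe $p$ takes values outside $p(X_+)$ on a subset of $X$ of positive $|c|$-measure.* Stop, and put
$$F=f\prod_{v\in p(X_+)}(p-v)^2 .$$

*Case (b): some probe $p$ takes $d\ge2$ values on $X_+$.* Choose a value $v$ taken by the fewest atoms of $X_+$. Let $q$ be the polynomial of degree $d-1$ that is one at $v$ and zero at the other $d-1$ values. Replace $X$ by $X\cap\{p=v\}$ and $f$ by $f\,q(p)$, and repeat. Since case (a) failed, the new $f$ is again the indicator of $X$ almost everywhere. The number of positive atoms remains nonzero and falls by a factor of at least $d$.

*Case (c): neither holds.* Stop. Every probe is now constant almost everywhere on $X$. By Lemma B.3, $c|_X$ is carried by a positive atom $P_0$ and at most one other kernel $P_1$. The second kernel cannot occur in the reversible case. Put $F=f$ if there is no second kernel. Otherwise put
$$F=f\cdot(\bar P[C]-\bar P_1[C]),$$
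where $C$ is the separating walk based at $x$ from Lemma B.3.

**Counting local steps.** Suppose case (b) occurred $j$ times, with values $d_1,\ldots,d_j$. Let $m\ge1$ be the final size of $X_+$. Then $m\prod_i d_i\le G$, so $k:=j+1\le r$.

Apart from the possible factor involving $C$, the polynomial $F$ uses at most $k$ distinct probes. Its total degree is at most $\sum_i(d_i-1)+2m$.

The numbers $d_1,\ldots,d_j,2m$ are all at least two, and their product is at most $2G$. For $u,v\ge2$ we have $u+v\le2+uv/2$. Applying this $j$ times bounds their sum by $2j+2G/2^j$. The degree is therefore at most
$$j+\frac{2G}{2^j}\le2G,\tag{2}$$
where the last inequality uses $2^j\le G$.

**Counting travel.** Every admissible kernel gives positive weight to some walk $w$ from $x$ of length at most $\tau_k$ that visits the bases of these probes.

In case (c), choose such a walk for $P_0$. Then
$$\int\bar P[w]F\,dc=c(\{P_0\})\,\bar P_0[w]\,F(P_0)\ne0.$$

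In case (a), $F$ is nonnegative almost everywhere and vanishes on every positive atom. It is positive on a set charged by the negative part of $c$. There are finitely many candidate walks, so one of them has positive weight on a charged subset of this set. For that walk, $\int\bar P[w]F\,dc<0$.

By Lemma B.1 and (2), the function $\bar P[w]F$ lies in $V_T(x)$ for
$$T=\tau_k+L\Big(k-1+\frac{4G}{2^k}\Big),$$
with $2\tau_1+1$ added if $C$ was used. In the reversible case, this is at most both $\Phi+2r$ and $\tau_r+4G$. In the general case, it is at most $2\lambda G+3\tau_r+1$. ∎

## C Identifiability Theory: Lower Bounds

All kernels in this section ignore the action, so we identify them with stochastic matrices. Suppose that distinct matrices $Q_i$ and coefficients $c_i$, not all zero, satisfy
$$\sum_i c_iQ_i[w]=0\qquad\text{for all walks }w\text{ from }x\text{ with }|w|\le T.\tag{3}$$
The empty walk gives $\sum_ic_i=0$. Normalizing the positive and negative parts gives two different populations, both started at $x$, with the same observed law. If each sign occurs at most $G$ times, the horizon exceeds $T$.

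Recall that assigning positive conductances to the edges and normalizing each row produces a reversible chain.

### C.1 Proof of the Lower Bounds in Theorem 4.1

**The bound $2G-1$.** Choose a non-loop edge $uv$ of a graph in $\mathcal F$, and give it conductance $t/(1-t)$ with $0<t<1$. Give the other edges at $u$, if any, total conductance one, and do the same at $v$. Fix the remaining conductances arbitrarily.

The resulting matrix $Q_t$ is affine in $t$. It is nonconstant because $n\ge3$. So $Q_t[w]$ is a polynomial of degree at most $|w|$. At $2G$ equally spaced values of $t$, the coefficients $(-1)^i\binom{2G-1}{i}$ satisfy (3) for $T=2G-2$. Each sign occurs $G$ times.

**The bound $\tau_r-2r$.** Choose a graph, a start $x$ and a target set $U$ attaining $\tau_r$. Select a non-loop edge at each target. Let $e_1,\ldots,e_j$ be the distinct selected edges, so $1\le j\le r$.

For $\sigma\in\{0,1\}^j$, give $e_i$ conductance $1+i\sigma_i$ and every other edge conductance one. The graph has at least two edges, so no two of these conductance vectors are proportional. The chains $Q_\sigma$ are therefore distinct. Put $c_\sigma=(-1)^{\sum_i\sigma_i}$. Each sign occurs $2^{j-1}\le G$ times.

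A walk that meets an endpoint of every $e_i$ can be made to visit $U$ by adding at most $2r$ steps. Hence any walk from $x$ shorter than $\tau_r-2r$ avoids both endpoints of some $e_i$. Its weight does not depend on $\sigma_i$, so the sum in (3) vanishes.

Finally, $2G-1\ge\max\{G,r\}$. The two bounds give
$$G\le H_{\rm rev},\qquad\tau_r\le3H_{\rm rev}.\tag{4}$$
This completes Theorem 4.1. Since $H\ge H_{\rm rev}$, it also completes Theorem 4.4(1). ∎

### C.2 Proof of the Lower Bound in Theorem 4.2

Every chain on a tree is reversible, so its rows may be varied independently. Fix $k\le r$, and choose a start $x$ and targets attaining $\tau_k(\Gamma)$. Replace each target that is a leaf by its neighbor. Call the resulting distinct states $v_1,\ldots,v_j$, where $j\le k$. Each has at least two neighbors other than itself.

Start from any chain with graph $\Gamma$. In row $v_i$, move a small amount $t_i$ of probability from one such neighbor to another. Put $d=2\lfloor G/2^{k-1}\rfloor\ge2$. Take the coefficients of the finite difference of order $d-1$ in $t_1$ and of order one in each other $t_i$. This uses $d\,2^{j-1}\le2G$ distinct chains, half with each sign.

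Suppose the sum in (3) is nonzero for a walk $w$. Then $w$ visits every $v_i$ and leaves $v_1$ along a non-loop edge at least $d-1$ times. It thus contains at least $d-2$ complete excursions from $v_1$, each of length at least two.

Keep at most $k-1$ of these excursions, enough to preserve the visits to $v_2,\ldots,v_j$, and delete the others. Then add at most $2k$ steps to reach the original targets. This shows
$$\tau_k(\Gamma)\le|w|-2(d-k-1)+2k.$$
Since $2d\ge8G/2^k-4$, we obtain
$$|w|\ge\tau_k(\Gamma)+8G/2^k-4k-6.$$
So (3) holds for all shorter walks. Maximizing over $k$ proves the claim. ∎

### C.3 Proof of Corollary 4.3

For part 1, passing to a spanning tree cannot decrease $\tau_k$, so its maximum over all graphs is attained on a tree. Suppose the subtree spanned by the start and the $k$ targets has $m$ edges. The shortest tour has length $2m$ minus the greatest depth of a target, and this depth is at least $\lceil m/k\rceil$. Hence
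$$\tau_k\le2(n-1)-\lceil(n-1)/k\rceil.$$
Equality holds for $\min\{k,n-1\}$ nearly equal legs joined at the start. Theorem 4.2 now gives the formula.

For part 2, we have $\tau_k\le kD$, and $kD+8G/2^k$ is convex in $k$. Thus $\Phi\le\max\{D+4G,\ rD+8\}$.

A path of length $D$ gives the lower bound $D+4G-O(r)$ by Theorem 4.2. There is also a graph of diameter $D$ with $r+1$ states at mutual distance $D$. For even $D$, join $r+1$ legs of length $D/2$. For odd $D$, attach legs of length $(D-1)/2$ to the vertices of a clique of size $r+1$. This graph has $\tau_r=rD$, and Theorem 4.1 gives the lower bound $rD-2r$. ∎

### C.4 Proof of Theorem 4.4(2)

We construct a curve of chains on which the weights of walks of length at most $T$ span a space of dimension only $O(1+T/g)$.

**The curve.** Apart from loops, the graph is a spanning tree together with two edges $e_1,e_2$. Orient these two edges, and put $\alpha=1/(2n)$. For $z=(z_1,z_2)\in(0,\infty)^2$, define a matrix $W_z$ supported on the graph as follows. Its entry is $\alpha z_i$ along $e_i$, $\alpha/z_i$ against $e_i$, and $\alpha$ on every other directed edge and loop.

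We have $\rho(W_{(1,1)})\le1/2$. Along any ray from the origin in the coordinates $\log z$, a suitably oriented fundamental cycle has weight tending to infinity. Hence $\rho(W_z)\to\infty$ along the ray. By continuity, the set
$$Z=\{z:\rho(W_z)=1\}$$
meets every such ray and is infinite.

For $z\in Z$, the matrix $B_z=\operatorname{adj}(I-W_z)$ is positive and satisfies $W_zB_z=B_z$. Fix a state $x$ and define
$$Q_z(s,s')=W_z(s,s')\frac{B_z(s',x)}{B_z(s,x)}.$$
This is a stochastic matrix with the required graph. It has the same closed-walk weights as $W_z$, so the two fundamental cycles recover $z$. The matrices $Q_z$ are therefore distinct. For a walk $w$ from $x$ to $y$,
$$B_z(x,x)\,Q_z[w]=W_z[w]\,B_z(y,x).\tag{5}$$

**The dimension bound.** Let $\mathcal L_k$ be the space of Laurent polynomials in $z_1,z_2$ with both exponents in $[-k,k]$. Each of $z_i$ and $1/z_i$ occurs in just one entry of $W_z$. So $\Delta(z)=\det(I-W_z)$ and all entries of the adjugate lie in $\mathcal L_1$.

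Loop erasure decomposes a walk of length at most $T$ into a self-avoiding path, self-loops, backtracks, and at most $\lfloor T/g\rfloor$ cycles. Self-loops and backtracks contribute nothing to the exponent of $z_i$. The path and each cycle contribute at most one in absolute value. The right side of (5) therefore belongs to $\mathcal L_k$, where $k=\lfloor T/g\rfloor+2$.

The Laurent polynomial $\Delta$ vanishes on $Z$ and is nonzero at $(1,1)$. Thus $\Delta\mathcal L_{k-1}$ is a subspace of $\mathcal L_k$ of dimension $(2k-1)^2$ that vanishes on $Z$. It follows that
$$\dim(\mathcal L_k|_Z)\le(2k+1)^2-(2k-1)^2=8k.$$

**The populations.** Choose $8k+1$ distinct points $z^{(i)}\in Z$. There are real numbers $u_i$, not all zero, such that $\sum_iu_iF(z^{(i)})=0$ for every $F\in\mathcal L_k$. By (5), the coefficients $c_i=u_iB_{z^{(i)}}(x,x)$ satisfy (3).

Both signs occur, so each occurs at most $8k$ times. If $T<g(\lfloor G/8\rfloor-1)$, then $8k\le G$, and identification fails. ∎

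### C.5 Proof of Theorem 4.4(3)

By part 1 and (4), it remains to show that $\lambda G=O(H)$. This follows from (4) when $\lambda=2$.

Otherwise, choose $\Gamma\in\mathcal F$ with $\lambda(\Gamma)=\lambda$. By the minimality in Definition 4.2, there are two independent linear functionals $\omega_1,\omega_2$ on its cycle space that vanish on every cycle shorter than $\lambda$.

Fix a spanning tree. Its fundamental cycles form a basis, so two of them have independent images under $(\omega_1,\omega_2)$. Let $\Gamma'$ consist of the tree and the two corresponding edges. By closure, $\Gamma'\in\mathcal F$.

The map $(\omega_1,\omega_2)$ is injective on the two-dimensional cycle space of $\Gamma'$. So $\Gamma'$ has no cycle shorter than $\lambda$, and its girth $g$ is at least $\lambda$.

Girth is at most twice the diameter plus one, so (4) gives $g\le3\tau_r\le9H$. Applying part 2,
$$\lambda G\le gG\le8g(\lfloor G/8\rfloor-1)+15g\le143\,H .\qquad∎$$
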